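# Auditing a Rulebook

Claude

*Autonomous unpublished manuscript*

# or
# Telling Monotone $\ell$-Term DNF from Functions Far from Every $\ell^c$-Term DNF with $O(\ell^\delta)$ Queries

**Abstract**

Parnas, Ron and Samorodnitsky asked whether monotone $\ell$-term DNF formulae become much cheaper to test when the tester need only reject functions that are far from polynomially larger formulae. We show that for all fixed $\epsilon,\delta>0$ there is a constant $c$ such that $O(\ell^\delta)$ queries distinguish monotone $\ell$-term DNF from functions that are $\epsilon$-far, under the uniform distribution, from every DNF (monotone or not) with $\ell^c$ terms. The bound does not depend on the number of variables. The best published bound that we know of is $\tilde O(\ell)$.

The analysis rests on an isoperimetric theorem: a nonempty set $A\subseteq\{0,1\}^n$ with at most $M|A|$ boundary edges has density at least $2^{-\delta M}$ in some subcube of codimension $O_\delta(M)$. The same method shows that, for fixed $\epsilon$ and $\delta$, every $\ell$-term DNF is $\epsilon$-close to a polynomially larger DNF in which a random point satisfies only $O(\ell^\delta)$ terms on average.

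The original question is not fully settled. It asks for polylogarithmically many queries, and for rejection of functions that are far only from the monotone formulae.

## 1 Introduction

A club says that it admits members according to a rulebook with at most $\ell$ rules. Each rule is a list of qualifications, and an applicant is admitted if he has all the qualifications on some list. An auditor is not shown the book, but she may send in invented applications and see which succeed. She does not care whether the number $\ell$ is exact. She only wants to know whether some rulebook of comparable length accounts for most of the decisions. Can she manage with far fewer applications than there are rules?

Formally, the auditor has query access to a function $f:\{0,1\}^n\to\{0,1\}$ that is claimed to be a monotone $\ell$-term DNF. Parnas, Ron and Samorodnitsky [PRS01] showed that this claim can be tested with $\mathrm{poly}(\ell/\epsilon)$ queries, where $\epsilon$ is the distance parameter. Their algorithm isolates the terms one at a time, and so it pays for each of them. They asked whether the cost drops to $\mathrm{polylog}(\ell)$ if rejection is required only for functions that are far from every monotone DNF with $\ell^c$ terms.

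We show that a relaxation of this kind makes the exponent of $\ell$ arbitrarily small. Our algorithm sees a vanishing fraction of the terms. The formula whose existence it certifies appears only in the analysis.

### 1.1 Our Results

Let $0<\epsilon,\delta\le 1/2$ and $\ell\ge2$. Distances are measured under the uniform distribution, and $c\le 2^{\mathrm{poly}(1/(\epsilon\delta))}$.

- There is an algorithm that makes at most $c\,\ell^\delta$ queries, accepts monotone $\ell$-term DNF, and rejects functions that are $\epsilon$-far from every DNF with $\ell^c$ terms, each with probability at least $2/3$ (Theorem 3).
- Every $\ell$-term DNF, monotone or not, is $\epsilon$-close to a DNF with at most $\ell^c$ terms whose measures sum to at most $c\,\ell^\delta$ (Theorem 2).
- Every nonempty set $A$ with at most $M|A|$ boundary edges has density at least $2^{-\delta M}$ in a subcube of codimension at most $2^{\mathrm{poly}(1/\delta)}M$ (Theorem 1).

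In particular, for fixed $\epsilon$ and any function $c(\ell)\to\infty$, the first task with $\ell^{c(\ell)}$ terms can be done with $\ell^{o(1)}$ queries. To see this, let $\delta$ tend to $0$ slowly enough.

The first result falls short of the question in [PRS01] in two respects. The bound is $\ell^\delta$ rather than polylogarithmic. Also, the formula that approximates an accepted function may contain negated variables.

**Techniques.** The algorithm labels positive points by short terms that they satisfy, and checks that the labels of nearby points are consistent. The difficulty is soundness. The disjunction of all the labels covers the positive points, but it may also cover many negative ones. This can happen even if each term is almost free of negative points, because the terms overlap heavily and their errors add up.

We therefore lengthen the terms, in the analysis only, until the points carrying a given label are fairly dense in each lengthened term. If negative points were also dense there, reverse hypercontractivity would place points of the two kinds near each other, and the algorithm would notice.

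The lengthened terms come from an entropy argument. A distribution with small boundary is nearly uniform on a subcube unless its boundary directions can be predicted from a noisy copy of a random point. If they can be predicted, we reveal a sparse random sample of the predictions. The sample adds almost no boundary, so it carries little information. It follows that the predictions lie mostly in a small set of coordinates determined by the sample. We fix these coordinates and repeat.

### 1.2 Related Work

**Property Testing.** The journal version [PRS02] of [PRS01] tests monotone $\ell$-term DNF with $\tilde O(\ell^2/\epsilon)$ queries. General DNF were first tested in [DLM+07]. For both classes the bound was improved to $\tilde O(\ell/\epsilon^2)$ in [CGM11] and to $\tilde O(\ell/\epsilon)$ in [Bsh20]. Testing DNF with relative error is studied in [CPPS26].

Testers with a relaxed size bound go back to Kearns and Ron [KR00]. Blanc, Lange and Tan [BLT22] give such a tester for decision trees, with polylogarithmic dependence on the size and a quasi-polynomial relaxation. Their approach does not cover DNF, which may be far from every small tree. Lovett, Wu and Zhang [LWZ21] approximate a DNF of width $w$, at constant error, by $2^{O(w)}$ of its terms. They bound the number of terms, whereas Theorem 2 bounds their overlap. Part 2 of Claim 4 is a version of their lemma on mild random restrictions.

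**Sets with Small Boundary.** For the set $A$ in Theorem 1, the edge-isoperimetric inequality gives density $2^{-M}$ in the whole cube. For sets of constant measure, Friedgut's theorem [Fri98] gives density close to $1$ at codimension $2^{O(M)}$. Keller and Lifshitz [KL18] treat the case where $M$ exceeds its isoperimetric minimum by an additive constant. Keevash, Lifshitz, Long and Minzer [KLLM24] obtain density $2^{-O(M)}$ at codimension $O(M)$ for biased measures. We need the constant in the exponent to be arbitrarily small.

Entropy proofs of influence inequalities appear in [FS07]. Conditioning on a few random observations to simplify a distribution is an idea from [Mon08, RT12], and related decompositions of measures appear in [Eld18, Aus19].

### 1.3 Organization

Section 2 collects notation and basic facts. Section 3 proves the isoperimetric theorem. Section 4 adapts it to a hypothesis that can be checked with few queries. Section 5 presents and analyzes the testing algorithm.

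## 2 Preliminaries

Logarithms and entropies are in base 2, and $H_2$ is the binary entropy function.

**Definition 1** *Let $x\in\{0,1\}^n$ and $A\subseteq\{0,1\}^n$.*

- *$x^i$ is $x$ with coordinate $i$ flipped, and $x_{-i}$ is $x$ with coordinate $i$ omitted.*
- *$\mu(A)=|A|/2^n$, and $\partial A$ is the set of edges of the cube with exactly one endpoint in $A$.*
- *$\nu_a$ is the distribution on strings whose bits are independently $1$ with probability $a$.*

**Definition 2 (Terms and DNF)** *A* term *is a conjunction of literals, possibly empty. We identify it with the subcube of points that satisfy it, so its* width *is the codimension of that subcube. The* density *of $A$ in a subcube $K$ is $\mu(A\cap K)/\mu(K)$. An $\ell$-term* DNF *is a disjunction of at most $\ell$ terms. It is* monotone *if no variable is negated.*

**Definition 3 (Distance)** *Two functions are $\epsilon$-*close *if they differ on a set of measure at most $\epsilon$, and $\epsilon$-*far *otherwise.*

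**Definition 4 (Labelings and Lines)** *A* labeling *is a map $L$ from the cube to a finite set. Its* noise sensitivity *is $\mathrm{NS}_t(L)=\Pr[L(x)\ne L(x\oplus e)]$, where $x$ is uniform and $e\sim\nu_t$.*

*For a set $R$ of coordinates, $\mathrm{line}(x,R)$ is the set of points that agree with $x$ outside $R$. The set $R$ is $\eta$-*random *if it contains each coordinate independently with probability $\eta$.*

We use two known facts.

**Fact 1 (Reverse hypercontractivity [Bor82, MOR+06])** *Let $U,V\subseteq\{0,1\}^k$ have measure at least $\alpha$. Let $x$ be uniform, and obtain $y$ by resampling each bit of $x$ independently with probability $\eta$. Then $\Pr[x\in V,\ y\in U]\ge\alpha^{2/\eta}$.*

**Fact 2 (See [O'D14])** *A DNF $G$ of width at most $W$, viewed as a $\pm1$-valued function, satisfies $\sum_U|U|\hat G(U)^2\le 2W$. A polynomial $P$ of degree at most $d$ in uniform bits satisfies $\mathbf E[P^4]\le 9^d\,\mathbf E[P^2]^2$.*

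**Claim 3** *Let $F$ be a real function on the cube, let $e\sim\nu_a$ with $0<a\le1/2$, and put $\bar F(x)=\mathbf E[F(x\oplus e)]$. Fix $x$ and let*
$$\Delta_i=\mathbf E[F(x\oplus e)\mid e_i=1]-\mathbf E[F(x\oplus e)\mid e_i=0].$$
*Then $\bar F(x^i)-\bar F(x)=(1-2a)\Delta_i$ and $a(1-a)\sum_i\Delta_i^2\le\mathbf E[F(x\oplus e)^2]$.*

**Proof:** For the identity, condition on $e_i$. The inequality is Bessel's inequality for the orthonormal functions $(e_i-a)/\sqrt{a(1-a)}$. ■

**Claim 4** *Fix an ordered list of terms of width at most $w$. Let $L(x)$ be the first term that $x$ satisfies, or $\perp$ if there is none.*

1. *$\mathrm{NS}_t(L)\le 2wt$ for every $t$.*
2. *If $x$ is uniform and $R$ is $\eta$-random with $\eta\le1/4$, then the expected number of values of $L$ on $\mathrm{line}(x,R)$ is at most $2\cdot2^{3\eta w}$.*

**Proof:** If the labels of $x$ and $x\oplus e$ differ, then $e$ flips a variable of the earlier label. Each of the two points is independent of $e$, and Part 1 follows.

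For Part 2, fix a term $T$. Modify the line by fixing the variables of $T$ so as to satisfy $T$, and let $a_T$ be the probability that $T$ occurs as a label on the modified line. This event depends only on the coordinates outside $T$. Hence $T$ occurs on the original line with probability $(\frac{1+\eta}2)^{|T|}a_T$.

The event that $T$ occurs and the whole line satisfies $T$ has probability $(\frac{1-\eta}2)^{|T|}a_T$. These events are disjoint for different $T$. So the expected number of terms that occur is at most $(\frac{1+\eta}{1-\eta})^w\le2^{3\eta w}$. The label $\perp$ adds at most one. ■

## 3 Finding Dense Subcubes

In this section we prove the following theorem, in a more general form that we shall need later.

**Theorem 1** *For every $0<\delta\le1/2$ there is $C\le2^{O(\delta^{-7})}$ such that every nonempty $A\subseteq\{0,1\}^n$ with $|\partial A|\le M|A|$ has density at least $2^{-\delta M}$ in some subcube of codimension at most $CM$.*

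Let $X$ be a random point of the cube, with any distribution. Fix a set of edges, which we call *hard*, and let $Z(x)$ be the set of $i$ for which the edge $\{x,x^i\}$ is hard.

**Definition 5 (Descriptions)** *A* description *of $X$ is a finitely valued random variable $\Lambda$, together with a subcube $K(\lambda)$ for each value $\lambda$, such that $X\in K(\Lambda)$ always holds. Let $J(\lambda)$ be the set of coordinates fixed in $K(\lambda)$, and let $p(x,\lambda)=\Pr[X=x,\Lambda=\lambda]$. Define*
$$\begin{aligned}
\mathrm{hard}(\Lambda)&=\mathbf E\,|Z(X)\setminus J(\Lambda)|,\\
\mathrm{soft}(\Lambda)&=\sum_{x,\lambda}\ \sum_{i\notin Z(x)\cup J(\lambda)}\Big(\sqrt{p(x,\lambda)}-\sqrt{p(x^i,\lambda)}\Big)^2,\\
\mathrm{def}(\Lambda)&=n-\mathbf E|J(\Lambda)|-H(X\mid\Lambda).
\end{aligned}$$
*A description $\Lambda'$, which may use additional randomness,* refines *$\Lambda$ if $\Lambda$ is a function of $\Lambda'$.*

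The *deficiency* $\mathrm{def}(\Lambda)$ is the average Kullback–Leibler divergence of the law of $X$ given $\Lambda$ from the uniform distribution on $K(\Lambda)$. In particular it is nonnegative.

**Lemma 5** *Let $0<\delta\le1/4$ and $M>0$. Let $\Lambda$ be a description that fixes no coordinates, with $\mathrm{hard}(\Lambda)\le M$ and $\mathrm{soft}(\Lambda)\le\delta M$. Then some refinement $\Lambda^*$ satisfies*
$$\mathrm{def}(\Lambda^*)\le8\delta M\qquad\text{and}\qquad\mathbf E|J(\Lambda^*)|\le C_0(\delta)M,$$
*where $C_0(\delta)\le2^{O(\delta^{-7})}$.*

**Proof of Theorem 1:** If $M=0$ then $A$ is the whole cube. Otherwise let $X$ be uniform on $A$, let the hard edges be $\partial A$, and let $\Lambda$ be constant. Then $\mathrm{hard}(\Lambda)\le M$ and $\mathrm{soft}(\Lambda)=0$. Apply Lemma 5 with parameter $\delta/24$.

Let $\alpha$ be the density of $A$ in $K(\Lambda^*)$. Since $X\in A$, we have $\mathbf E[\log(1/\alpha)]\le\mathrm{def}(\Lambda^*)\le\delta M/3$. By Markov's inequality, some value of $\Lambda^*$ has both $\log(1/\alpha)\le\delta M$ and $|J|\le3C_0(\delta/24)M$. ■

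The constant $C$ must be exponential in $1/\delta$. Take $2^k$ disjoint blocks of $k$ coordinates, and let $A$ consist of the points with a zero in every block. We may take $M=2k$. A subcube of codimension at most $2^{k-1}$ leaves half of the blocks untouched, so $A$ has density at most $e^{-1/2}$ in it. For $\delta=1/(4k)$ this is less than $2^{-\delta M}$.

We also note a consequence for increasing sets. If $A$ is increasing and $|\partial A|\le B|A|\log(1/\mu(A))$ with $B\geq 1$, take $\delta=1/(2B)$. Setting $O_B(\log(1/\mu(A)))$ coordinates to $1$ then raises the density of $A$ to at least $\sqrt{\mu(A)}$. This is a density increment of the kind conjectured by Kahn and Kalai [KK07], in the case of the uniform measure.

We turn to Lemma 5. Put $a=\delta^2/4$, so that $H_2(a)\le2\sqrt a=\delta$. Let $Y=X\oplus e$, where $e\sim\nu_a$ is independent of everything else. For a description $\Lambda$ define
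$$\pi_i(\lambda,y)=\Pr[\,i\in Z(X)\setminus J(\Lambda)\mid\Lambda=\lambda,\ Y=y\,],\qquad
\mathrm{pred}(\Lambda)=\sum_i\mathbf E[\pi_i(\Lambda,Y)^2].$$
Thus $\mathrm{pred}(\Lambda)$ measures how well the remaining hard directions can be predicted from a noisy copy of $X$. Clearly $\mathrm{pred}(\Lambda)\le\mathrm{hard}(\Lambda)$. The lemma follows from two claims, proved in Subsections 3.1 and 3.2.

**Claim 6** *Every description satisfies*
$$\mathrm{def}\le\mathrm{hard}+\mathrm{soft}\qquad\text{and}\qquad
\mathrm{def}\le\delta(\mathrm{hard}+\mathrm{soft})+2\,\mathrm{pred}+2\,\mathrm{soft}.$$

**Claim 7** *Suppose that $\mathrm{hard}(\Lambda)\le M$, $\mathrm{soft}(\Lambda)\le M/2$ and $\mathrm{pred}(\Lambda)>\delta M$. Then $\Lambda$ has a refinement in which $\mathrm{hard}$ decreases by at least $\delta M/2$, $\mathrm{soft}$ increases by at most $\delta^2M/2$, and $\mathbf E|J|$ increases by at most $2^{O(\delta^{-7})}M$.*

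**Proof of Lemma 5:** Apply Claim 7 as long as $\mathrm{pred}>\delta M$. Since $\mathrm{hard}$ is nonnegative, at most $2/\delta$ applications can be completed. Hence $\mathrm{soft}\le2\delta M\le M/2$ throughout, and the claim remains applicable. When the process stops, Claim 6 gives
$$\mathrm{def}\le\delta(M+2\delta M)+2\delta M+4\delta M\le8\delta M.\qquad■$$

### 3.1 Bounding the Deficiency

**Proof of Claim 6:** For $i\notin J(\Lambda)$ let $B_i=\mathbf E[(-1)^{X_i}\mid\Lambda,X_{-i}]$. On an edge whose endpoints have probabilities $p=p(x,\lambda)$ and $p'=p(x^i,\lambda)$, we have $|B_i|=|p-p'|/(p+p')$. This edge contributes
$$\frac{(p-p')^2}{p+p'}\le2(\sqrt p-\sqrt{p'})^2$$
to $\mathbf E[B_i^2]$. Each edge that is not hard is counted twice in $\mathrm{soft}$, and $|B_i|\le1$ always. Therefore
$$\mathbf E\sum_{i\notin Z(X)\cup J(\Lambda)}B_i^2\le\mathrm{soft},\qquad
\mathbf E\sum_{i\notin J(\Lambda)}B_i^2\le\mathrm{hard}+\mathrm{soft}.\tag{1}$$

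Let $\varphi(b)=1-H_2(\frac{1+b}2)$. Its power series is $\sum_{j\ge1}c_jb^{2j}$, with $c_j>0$ and $\sum_jc_j=1$. With $\rho=1-2a$, it follows that
$$\varphi(b)\le b^2,\qquad\varphi(b)-\varphi(\rho b)\le b^2(1-\varphi(\rho))=H_2(a)\,b^2\le\delta b^2.\tag{2}$$

Condition on $\Lambda=\lambda$. Number the free coordinates $1,\ldots,k$, and restrict $X$ and $Y$ to them. The discarded coordinates of $Y$ are independent of the rest. First,
$$k-H(X)\le\sum_i\big(1-H(X_i\mid X_{-i})\big)\le\sum_i\mathbf E[B_i^2].$$
Averaging over $\lambda$ and using (1) gives the first bound.

For the second bound, let $U_i=(Y_1,\ldots,Y_{i-1},X_{i+1},\ldots,X_k)$. This is a function of $X_{-i}$ and of independent noise, so
$$b_i:=\mathbf E[(-1)^{X_i}\mid U_i]=\mathbf E[B_i\mid U_i].$$
Replace the coordinates of $X$ by those of $Y$ one at a time. By (2) and Jensen's inequality,
$$H(Y)-H(X)=\sum_i\big(H(Y_i\mid U_i)-H(X_i\mid U_i)\big)=\sum_i\mathbf E[\varphi(b_i)-\varphi(\rho b_i)]\le\delta\sum_i\mathbf E[B_i^2].$$
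The bias of $Y_i$ given $Y_{-i}$ is $\rho\,\mathbf E[B_i\mid Y_{-i}]$, and so
$$k-H(Y)\le\sum_i\mathbf E\big[\mathbf E[B_i\mid Y_{-i}]^2\big]\le\sum_i\mathbf E\big[\mathbf E[B_i\mid Y]^2\big].$$
Finally, $|B_i|\le\mathbf 1_{i\in Z(X)}+|B_i|\mathbf 1_{i\notin Z(X)}$ implies
$$\mathbf E[B_i\mid Y]^2\le2\pi_i(\lambda,Y)^2+2\,\mathbf E[B_i^2\mathbf 1_{i\notin Z(X)}\mid Y].$$
Add the bounds on $H(Y)-H(X)$ and $k-H(Y)$, average over $\lambda$, and apply (1). ■

### 3.2 Fixing the Predictable Coordinates

**Proof of Claim 7:** Set $\gamma=\delta^4/16$, $\tau=\delta/4$ and $\Gamma=2^{11}\delta^{-7}$. For every $x$ in the cube define
$$h_i(\lambda,x)=\mathbf E_{e\sim\nu_a}[\pi_i(\lambda,x\oplus e)]\in[0,1].$$
Writing $h_i$ for $h_i(\Lambda,X)$, we have
$$\mathbf E\sum_{i\in Z(X)\setminus J(\Lambda)}h_i=\mathrm{pred}(\Lambda)>\delta M,\qquad
\mathbf E\sum_ih_i^2\le\mathrm{pred}(\Lambda)\le M.\tag{3}$$
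Given $(X,\Lambda)$, draw independent bits $Q_1,\ldots,Q_n$ with $\Pr[Q_i=1]=\gamma h_i^2$. Regard $(\Lambda,Q)$ as a description with the same subcubes as $\Lambda$.

*The sample adds little to $\mathrm{soft}$.* Fix $\lambda$ and an edge $\{x,x^j\}$. Let $p,p'$ be the probabilities of its endpoints, and let $\omega,\omega'$ be the laws of $Q$ at these endpoints. Expanding the squares gives
$$\sum_q\Big(\sqrt{p\,\omega(q)}-\sqrt{p'\omega'(q)}\Big)^2=(\sqrt p-\sqrt{p'})^2+\sqrt{pp'}\sum_q\Big(\sqrt{\omega(q)}-\sqrt{\omega'(q)}\Big)^2.$$
The last sum is a squared Hellinger distance, which is subadditive over independent bits. Moreover,
$$|\sqrt{1-u}-\sqrt{1-u'}|\le|\sqrt u-\sqrt{u'}|\qquad\text{for }0\le u,u'\le1/2.\tag{4}$$
Hence that sum is at most $2\gamma\sum_i(h_i(\lambda,x)-h_i(\lambda,x^j))^2$. Using $\sqrt{pp'}\le(p+p')/2$ and then Claim 3, we get
$$\mathrm{soft}(\Lambda,Q)-\mathrm{soft}(\Lambda)\le2\gamma\,\mathbf E\sum_{i,j}\big(h_i(\Lambda,X)-h_i(\Lambda,X^j)\big)^2\le\frac{2\gamma}a\,\mathrm{pred}(\Lambda)\le\frac{\delta^2M}2.$$

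*The sample carries little information.* By the first bound of Claim 6,
$$I(X;Q\mid\Lambda)=\mathrm{def}(\Lambda,Q)-\mathrm{def}(\Lambda)\le2M.$$
Let $g_i=\mathbf E[h_i^2\mid\Lambda,Q_1,\ldots,Q_{i-1}]$. By the chain rule,
$$\sum_i\mathbf E\big[\mathrm{KL}(\gamma h_i^2\,\|\,\gamma g_i)\big]=I(X;Q\mid\Lambda)\le2M,\tag{5}$$
where $\mathrm{KL}(u\|v)$ is the divergence between bits with means $u$ and $v$. This divergence is nonnegative and at least $u(\ln(u/v)-1)$.

*The sample locates the predictable coordinates.* Let
$$J'=J(\Lambda)\cup\{i:\ g_i>\tau^2e^{-\Gamma-1}\}.$$
This set is a function of $(\Lambda,Q)$. By (3), $\mathbf E|J'\setminus J(\Lambda)|\le e^{\Gamma+1}M/\tau^2$.

If $h_i\ge\tau$ and $i\notin J'$, then the $i$th divergence in (5) is at least $\gamma\tau^2\Gamma$. The expected number of such $i$ is therefore at most $2M/(\gamma\tau^2\Gamma)=\delta M/4$. On the other hand, by (3), the expected number of $i\in Z(X)\setminus J(\Lambda)$ with $h_i\ge\tau$ is at least $\delta M-\tau M=3\delta M/4$. So on average $J'$ contains at least $\delta M/2$ elements of $Z(X)\setminus J(\Lambda)$.

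Take $\Lambda'=(\Lambda,Q,X_{J'})$, with the subcube that fixes $J'$ to the values of $X$. Passing from $(\Lambda,Q)$ to $\Lambda'$ only deletes summands from $\mathrm{soft}$. Thus $\Lambda'$ has all three properties. ■

## 4 Covering by Dense Subcubes

The size of a boundary cannot be estimated with few queries when $n$ is large. In this section we show that a bound on noise sensitivity at one scale can take its place.

**Lemma 8** *For $0<\epsilon,\delta\le1/2$ there are $\kappa\ge(\epsilon\delta)^{O(1)}$ and $C\le2^{\mathrm{poly}(1/(\epsilon\delta))}$ with the following property. Let $M\ge24/(\epsilon\delta)$, let $L$ be a labeling with $\mathrm{NS}_{\kappa/M}(L)\le\kappa$, and let $P$ be any subset of the cube. Then there are disjoint sets $V_1,\ldots,V_m\subseteq P$ and subcubes $K_j\supseteq V_j$ such that:*

1. *$L$ is constant on each $V_j$;*
2. *$K_j$ has codimension at most $CM$, and $V_j$ has density at least $2^{-\delta M}$ in it;*
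3. *$\mu(P\setminus\bigcup_jV_j)\le\epsilon$.*

*In particular, $\sum_j\mu(K_j)\le2^{\delta M}$ and $m\le2^{(C+1)M}$.*

Before proving the lemma we apply it to DNF formulae.

**Theorem 2** *For $0<\epsilon,\delta\le1/2$ there is $c\le2^{\mathrm{poly}(1/(\epsilon\delta))}$ such that every $\ell$-term DNF $f$ with $\ell\ge2$ is $\epsilon$-close to an $\ell^c$-term DNF $G\le f$ whose terms have total measure at most $c\,\ell^\delta$.*

**Proof:** Let $w=\lceil\log(2\ell/\epsilon)\rceil+\lceil48/(\epsilon\delta)\rceil$. Discard the terms of width greater than $w$, which changes $f$ on measure at most $\epsilon/2$. Label each point by the first remaining term that it satisfies, and let $P$ be the set of points that satisfy such a term.

By Claim 4, Lemma 8 applies with parameters $\epsilon/2$, $\delta/2$ and $M=2w$. Intersect each $K_j$ with the term that labels $V_j$, and let $G$ be the disjunction of the results. It has at most $2^{2(C+1)w}$ terms, and their total measure is at most $2^{\delta w}$. ■

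### 4.1 Smoothing the Labeling

Fix $L$ and $M$ as in Lemma 8, and set
$$\theta=\epsilon\delta/4000,\qquad\kappa=2^{-15}\epsilon^2\theta^4,\qquad t=\kappa/M,\qquad k=\lfloor\epsilon/(16\kappa)\rfloor.$$
The sum modulo 2 of $k$ independent samples from $\nu_t$ has law $\nu_a$, where now $a=(1-(1-2t)^k)/2\ge kt/2$. Hence
$$\mathrm{NS}_a(L)\le k\kappa\le\epsilon/16,\qquad t/a\le64\kappa/\epsilon.\tag{6}$$
For each label $\lambda$ define
$$W_\lambda(x)=\Pr_{e\sim\nu_a}[L(x\oplus e)=\lambda],\qquad d_{\lambda,i}(x)=|W_\lambda(x^i)-W_\lambda(x)|.$$

**Claim 9** *For uniform $x$, we have $\ \mathbf E\sum_{\lambda,i}\min\{d_{\lambda,i}(x),\ d_{\lambda,i}(x)^2/\theta\}\le5M$.*

**Proof:** Fix $x$ and $\lambda$. Let $F$ be the indicator of the label $\lambda$, and define $\Delta_i$ as in Claim 3. Then $d_{\lambda,i}(x)\le|\Delta_i|$ and $\sum_i\Delta_i^2\le2W_\lambda(x)/a$. Let $c_i$ be $\Delta_i/\theta$ truncated to $[-1,1]$, so that $c_i\Delta_i=\min\{|\Delta_i|,\Delta_i^2/\theta\}$.

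Draw $e\sim\nu_a$. Obtain $e'$ by redrawing each bit of $e$ from its own distribution, independently with probability $t/(2a(1-a))$. The pair $(e,e')$ is exchangeable, and $e\oplus e'\sim\nu_t$. Put $\xi=\sum_ic_i(e_i-e_i')$. Since $\mathbf E[F(x\oplus e)(e_i-e_i')]=t\Delta_i/2$,
$$t\sum_ic_i\Delta_i=\mathbf E\big[(F(x\oplus e)-F(x\oplus e'))\,\xi\big]\le2\Pr[F(x\oplus e)\ne F(x\oplus e')]+\mathbf E(|\xi|-2)_+.\tag{7}$$

By (6), the variance $v=t\sum_ic_i^2$ of $\xi$ satisfies
$$v\le\frac{128\kappa}{\epsilon\theta^2}\,W_\lambda(x)\le\frac13.$$
The summands of $\xi$ are independent, symmetric and bounded by $1$, so $\mathbf E\exp(s\xi)\le\exp(v(\cosh s-1))$. If $v>0$, take $s=\ln(1/v)\ge1$, for which this bound is at most $\exp(1)$. The inequality $(u-2)_+\le\exp(s(u-2)-1)$ then gives $\mathbf E(|\xi|-2)_+\le2v^2$. The same bound is trivial if $v=0$.

Sum (7) over $\lambda$ and average over $x$. The first terms on the right contribute $4\,\mathrm{NS}_t(L)\le4\kappa$. The second terms contribute at most $2(128\kappa/(\epsilon\theta^2))^2=\kappa$. Dividing by $t$ proves the claim. ■

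### 4.2 Proof of Lemma 8

Let $X$ be uniform. Call the edge $\{x,x^i\}$ hard if $d_{\lambda,i}(x)>\theta$ for some $\lambda$. Put $u_\lambda(x)=(2W_\lambda(x)-1)_+$, which is nonzero for at most one $\lambda$. Given $X=x$, let $\Lambda=\lambda$ with probability $u_\lambda(x)^2/2$, and let $\Lambda$ be a new symbol $*$ with the remaining probability. This description fixes no coordinates.

By Claim 9, $\mathrm{hard}(\Lambda)\le5M/\theta$. By (4) and the triangle inequality, the symbol $*$ contributes no more to $\mathrm{soft}(\Lambda)$ than the other values do together. Therefore
$$\mathrm{soft}(\Lambda)\le\mathbf E\sum_{i\notin Z(X)}\sum_\lambda\big(u_\lambda(X)-u_\lambda(X^i)\big)^2\le4\,\mathbf E\sum_{i\notin Z(X)}\sum_\lambda d_{\lambda,i}(X)^2\le20\theta M.$$
Apply Lemma 5 with $4\theta^2$ in place of $\delta$ and $5M/\theta$ in place of $M$. We obtain a refinement $\Lambda^*$ with
$$\mathrm{def}(\Lambda^*)\le160\theta M,\qquad\mathbf E|J(\Lambda^*)|\le C_1M,\qquad\text{where }C_1=5C_0(4\theta^2)/\theta.$$

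Suppose that $\mu(P)\ge\epsilon$, and let $\mathcal E$ be the event that $X\in P$ and $\Lambda=L(X)$. Since $u_\lambda^2\ge1-4(1-W_\lambda)$, (6) gives
$$\Pr[\mathcal E]\ge\frac{\epsilon-4\,\mathrm{NS}_a(L)}2\ge\frac\epsilon4.$$
Let $V=\{x\in P\cap K(\Lambda^*):L(x)=\Lambda\}$, and let $\alpha$ be its density in $K(\Lambda^*)$. Both are functions of $\Lambda^*$, and $\mathcal E$ is the event $X\in V$.

A distribution that gives probability $q$ to a set of density $\alpha$ has divergence at least $q\log(1/\alpha)-1$ from the uniform one. Hence
$$\mathbf E[\mathbf 1_{\mathcal E}\log(1/\alpha)]\le160\theta M+1.$$
By Markov's inequality conditioned on $\mathcal E$, some value of $\Lambda^*$ satisfies both
$$\log(1/\alpha)\le\frac{12(160\theta M+1)}\epsilon\le\delta M\qquad\text{and}\qquad|J|\le\frac{12C_1}\epsilon M.$$
This gives one pair $(V_1,K_1)$, with $C=12C_1/\epsilon$. Remove $V_1$ from $P$ and repeat until the remaining set has measure less than $\epsilon$. The last sentence of the lemma holds because the sets $V_j$ are disjoint. ■

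## 5 Testing Monotone DNF Formulae with a Relaxed Size Bound

The algorithm first removes the dependence on $n$ by distributing the variables at random among $N$ buckets, as is done in junta testing [FKR+04]. Let $\sigma:[n]\to[N]$ and $r\in\{0,1\}^n$ be uniform. For $z\in\{0,1\}^N$ define
$$x(z)_i=z_{\sigma(i)}\oplus r_i,\qquad g(z)=f(x(z)).$$
For $I\subseteq[N]$, let $x(z,I)$ be $x(z)$ with all coordinates outside $\sigma^{-1}(I)$ set to $0$.

The next procedure is Angluin's search for a minimal positive point [Ang88], carried out on buckets by binary search. It uses a width bound $w$, which we fix below.

**Procedure for computing the label $L(z)$**

1. *If $g(z)=0$, return $\perp$. Otherwise set $I\leftarrow\emptyset$ and $u\leftarrow N$.*
2. *While $f(x(z,I))=0$:*

   (a) *If $|I|=w$, return $\perp$.*

   (b) *Find, by a fixed binary search, some $j\in[u]$ with $f(x(z,I\cup[j-1]))=0$ and $f(x(z,I\cup[j]))=1$.*

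   (c) *Set $I\leftarrow I\cup\{j\}$ and $u\leftarrow j-1$.*
3. *Return the term that fixes the coordinates in $I$ to their values in $z$.*

The procedure maintains $f(x(z,I\cup[u]))=1$, so Step 2(b) is always possible. For every $f$ it makes $O(w\log N)$ queries, and it returns either $\perp$ or a term of width at most $w$ that $z$ satisfies.

We now fix the parameters. Let $\eta=\delta/12$, and let $\kappa$ and $C$ be given by Lemma 8 for the parameters $\epsilon/10$ and $\eta^2/32$. Set
$$w=\lceil2\log\ell\rceil+w_0,\qquad M=8w,\qquad W=\lceil(C+1)M\rceil,\qquad\beta=2^{-\eta w},$$
$$q_1=\lceil100/(\epsilon\beta)\rceil,\qquad q_2=\lceil40q_1/\beta^3\rceil.$$
Let $N$ be a power of two with $\log N$ a sufficiently large constant times $W^2/\epsilon^2$. In particular $N\ge20(\ell w)^2$.

**Algorithm 1** Relaxed Test for Monotone $\ell$-term DNF

1. *Choose $\sigma$ and $r$. They determine $g$ and $L$.*
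2. Width Test: *Draw $\Theta(1/\epsilon)$ uniform points $z$. Reject if one of them has $g(z)=1$ and $L(z)=\perp$.*
3. Stability Test: *Draw $\Theta(1/\kappa)$ pairs $(z,z\oplus e)$, with $z$ uniform and $e\sim\nu_{\kappa/M}$. Reject if the two labels differ in more than a $\kappa/2$ fraction of the pairs.*
4. Line Test: *Repeat $q_1$ times. Draw a uniform $z$, an $\eta$-random $R$, and $q_2$ independent uniform points of $\mathrm{line}(z,R)$.*

   (a) *Reject if none of these points has the label $L(z)$.*

   (b) *Reject if $g(z)=0$ and $z$ satisfies a term that labels one of these points.*
5. *Accept if no test has rejected.*

The algorithm labels $q=O(2^{5\eta w}/\epsilon^2+1/\kappa)$ points. We take $w_0=\mathrm{poly}(1/(\epsilon\delta))$ large enough that
$$q\le\frac{2^{w/2}}{20},\qquad M\ge\frac{24\cdot320}{\epsilon\eta^2},\qquad(\epsilon/10)^{2/\eta}\,2^{-\eta w/2}>2\beta.\tag{8}$$

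**Theorem 3** *For $0<\epsilon,\delta\le1/2$ there is $c\le2^{\mathrm{poly}(1/(\epsilon\delta))}$ such that, for every $n$ and every $\ell\ge2$, Algorithm 1 makes at most $c\,\ell^\delta$ queries and behaves as follows.*

1. *If $f$ is a monotone $\ell$-term DNF, it accepts with probability at least $2/3$.*
2. *If $f$ is $\epsilon$-far from every $\ell^c$-term DNF, monotone or not, it rejects with probability at least $2/3$.*

**Definition 6 (Popular Labels and Bad Pairs)** *A label is* popular *on a line if at least a $1/(2q_2)$ fraction of the line carries it. A pair $(z,R)$ is* bad *if $L(z)$ is not popular on $\mathrm{line}(z,R)$, or if $g(z)=0$ and $z$ satisfies a term that is popular on this line.*

The theorem follows from two lemmas, proved in Subsections 5.1 and 5.2.

**Lemma 10** *Suppose that, for uniform $z$ and $\eta$-random $R$,*
$$\Pr[g(z)=1,\ L(z)=\perp]\le\epsilon/10,\qquad\mathrm{NS}_{\kappa/M}(L)\le\kappa,\qquad\Pr[(z,R)\text{ is bad}]\le\epsilon\beta/10.$$
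*Then $g$ is $\epsilon/2$-close to a $2^W$-term DNF of width at most $W$.*

**Lemma 11** *If $f$ is $\epsilon$-far from every $2^W$-term DNF, then with probability at least $9/10$ over $\sigma$ and $r$, the function $g$ is $\epsilon/2$-far from every $2^W$-term DNF of width at most $W$.*

**Proof of Theorem 3:** The number of queries is $O(qw\log N)$. Up to a factor $2^{\mathrm{poly}(1/(\epsilon\delta))}$ this is at most $\ell^{10\eta}\log^3\ell$, and $10\eta=5\delta/6$. Also $W\le2^{\mathrm{poly}(1/(\epsilon\delta))}\log\ell$. So we can choose $c$ such that the query bound holds and $2^W\le\ell^c$.

Suppose that $f$ is a monotone $\ell$-term DNF, and let $f_0$ consist of its terms of width at most $w$. The $q$ points $z$ to be labeled are chosen without looking at $f$, and each $x(z)$ is uniform. By (8), the probability that some $x(z)$ satisfies a discarded term is at most $q\ell2^{-w}\le1/20$. Every query lies coordinatewise below one of the points $x(z)$. Outside this event, therefore, the runs on $f$ and on $f_0$ coincide.

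Consider the run on $f_0$. With probability at least $19/20$, the map $\sigma$ is injective on the at most $\ell w$ variables of $f_0$. In that case $g$ is a DNF of width at most $w$, and $f_0(x(z,I))=1$ exactly when $z$ satisfies a term of $g$ whose variables lie in $I$. The procedure returns the set $I$ with this property that minimizes $\sum_{j\in I}2^j$. Thus $L(z)$ is the first term of $g$ that $z$ satisfies, in a fixed order, and Claim 4 applies.

Steps 2 and 4(b) then never reject. Since $\mathrm{NS}_{\kappa/M}(L)\le\kappa/4$, a Chernoff bound shows that Step 3 rejects with probability at most $1/20$. On a line whose labels have frequencies $p_\lambda$, Step 4(a) rejects with probability $\sum_\lambda p_\lambda(1-p_\lambda)^{q_2}$, which is at most the number of labels divided by $q_2$. Over all repetitions, its rejection probability is at most $2q_1\beta^{-3}/q_2\le1/20$. Altogether, $f$ is accepted with probability at least $4/5$.

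Now suppose that $f$ is $\epsilon$-far from every $\ell^c$-term DNF. By Lemmas 10 and 11, with probability at least $9/10$ one of the three hypotheses of Lemma 10 fails.

If the first or second fails, then Step 2 or Step 3, respectively, rejects with probability at least $9/10$. Suppose that the third fails. The $q_2$ sample points miss an unpopular label with probability at least $1/2$, and they include a given popular label with probability at least $1-e^{-1/2}>1/3$. So each repetition of Step 4 rejects with probability at least $\epsilon\beta/30$, and some repetition rejects with probability at least $9/10$. Hence $f$ is rejected with probability at least $4/5$. ■

### 5.1 Analysis of the Line Test

**Proof of Lemma 10:** Call $z$ *good* if $\Pr_R[(z,R)\text{ is bad}]\le\beta$. By Markov's inequality, the points that are not good have measure at most $\epsilon/10$. Let $P$ be the set of good points whose label is a term.

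By (8), Lemma 8 applies to $L$ and $P$. It gives sets $V_j$ of density at least $\alpha=2^{-\eta^2w/4}$ in subcubes $K_j$. Let $T_j$ be the label of $V_j$, and replace $K_j$ by $K_j\cap T_j$. Since $V_j\subseteq T_j$, the density of $V_j$ does not decrease. The formula $G=\bigvee_jK_j$ has at most $2^W$ terms, each of width at most $CM+w\le W$, and $\sum_j\mu(K_j)\le1/\alpha$.

Let $U_j$ be the set of good points of $K_j$ on which $g=0$. We claim that $U_j$ has density less than $\epsilon\alpha/10$ in $K_j$. Suppose otherwise. Draw $z$ uniformly from $K_j$ and draw an $\eta$-random $R\subseteq[N]$. Obtain $y$ from $z$ by resampling the coordinates of $R$ that are free in $K_j$. By Fact 1, applied inside $K_j$, and by (8),
$$\Pr[z\in V_j,\ y\in U_j]\ge(\epsilon\alpha/10)^{2/\eta}>2\beta.$$

Whenever this event occurs, consider the common line $\mathrm{line}(z,R)=\mathrm{line}(y,R)$. If $T_j$ is not popular on it, then $(z,R)$ is bad. If $T_j$ is popular on it, then $(y,R)$ is bad, because $y$ satisfies $T_j$ and $g(y)=0$. But all points of $V_j$ and $U_j$ are good, and each of $z$ and $y$, taken alone, is independent of $R$. So the event has probability at most $2\beta$, a contradiction.

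It follows that $\sum_j\mu(U_j)\le\epsilon/10$. A point on which $g$ and $G$ differ is not good, or is a positive point labeled $\perp$, or lies in $P\setminus\bigcup_jV_j$, or lies in some $U_j$. Each of these four sets has measure at most $\epsilon/10$. ■

### 5.2 Reducing the Number of Variables

**Proof of Lemma 11:** In this proof Boolean functions take the values $\pm1$, and $\chi_V$ is the parity on $V$. Put
$$d=\lceil32W/\epsilon^2\rceil,\qquad D=(W2^W+1)^d,\qquad\tau=\frac{\epsilon^4}{2^{14}\,9^dD^2}.$$
Our choice of $N$ ensures that $N\ge32(d/\tau)^2$.

Let $J$ be the union of the sets $V$ with $|V|\le d$ and $\hat f(V)^2\ge\tau$, so that $|J|\le d/\tau$. Let $F=\mathbf E[f\mid x_J]$ and $\phi=f-F$. Then $|\phi|\le2$, $\|\phi\|_2\le1$, and $\hat\phi(V)^2<\tau$ whenever $|V|\le d$.

Let $o(V)$ be the set of buckets that receive an odd number of elements of $V$. Then
$$\psi(z):=\phi(x(z))=\sum_V\hat\phi(V)\chi_V(r)\chi_{o(V)}(z).$$
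Write the part of $\psi$ of degree at most $d$ as $\psi_1+\psi_2$, where $\psi_1$ comes from the sets with $|V|\le d$ and $\psi_2$ from the others.

For $V\ne V'$ we have $\Pr[o(V)=o(V')]\le1/N$, as is seen by placing one element of their symmetric difference last. For fixed $\sigma$, each $\hat\psi_1(U)$ is a polynomial of degree at most $d$ in $r$. By Fact 2,
$$\mathbf E\sum_U\hat\psi_1(U)^4\le9^d\sum_{|V|,|V'|\le d}\hat\phi(V)^2\hat\phi(V')^2\Pr[o(V)=o(V')]\le9^d(\tau+1/N)\le\frac{\epsilon^4}{2^{13}D^2}.$$

Next let $|V|>d$, and place all but $d+1$ of its elements. For $|o(V)|\le d$ to hold, at most $2d+1$ buckets can be odd at this stage. In addition, one of the last $d+1$ elements must land in a bucket that is odd at the time. This has probability at most $(d+1)(3d+1)/N$. By orthogonality in $r$,
$$\mathbf E\|\psi_2\|_2^2\le(d+1)(3d+1)/N.$$

Consequently each of the following fails with probability at most $1/32$:
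$$\max_U|\hat\psi_1(U)|\le\frac\epsilon{4\sqrt D},\qquad\|\psi_2\|_2\le\frac\epsilon4,\qquad\sigma\text{ is injective on }J.$$
Assume that all three hold, and let $G$ be any $2^W$-term DNF of width at most $W$. It depends on at most $W2^W$ variables, so it has at most $D$ nonzero Fourier coefficients of degree at most $d$. By Fact 2, its part of higher degree has norm at most $\epsilon/4$. Therefore
$$\langle\psi,G\rangle\le\sqrt D\max_U|\hat\psi_1(U)|+\|\psi_2\|_2+2\cdot\frac\epsilon4\le\epsilon.$$

Suppose that $G$ is $\epsilon/2$-close to $g$. Then $\langle g,G\rangle\ge1-\epsilon$, and so $\mathbf E_z[F(x(z))G(z)]\ge1-2\epsilon$. Fix the coordinates of $z$ outside $\sigma(J)$ so as to preserve this inequality, and substitute $x_i\oplus r_i$ for $z_{\sigma(i)}$ for each $i\in J$. This turns $G$ into a $2^W$-term DNF $G'$ on the variables in $J$ with
$$\langle f,G'\rangle=\langle F,G'\rangle\ge1-2\epsilon.$$
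Thus $G'$ is $\epsilon$-close to $f$, contrary to the hypothesis. ■

## Further Research

- Can the query complexity be made polylogarithmic in $\ell$, or at least $\ell^{o(1)}$ for a fixed $c$? The example after Theorem 1 shows that better constants in that theorem will not suffice.
- Can the approximating formula be made monotone? The subcubes of Lemma 8 fix coordinates to both values, and dropping the negated literals may cover many negative points.
- Lemma 10 makes no use of monotonicity, which is needed only to compute a noise-stable labeling by terms. Can such a labeling be computed with few queries for a general DNF?
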